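\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{A lower bound on the error of the quasiseparable dqds algorithm,
valid for every choice of shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The differential qd algorithm with shifts (dqds) extends from tridiagonal to Hessenberg quasiseparable matrices, and one may hope that good shifts make the extension stable. We show that in the worst case they do not. Fix $\epsilon>0$ and a bound on the number of shifts per step. For every small unit roundoff $u$ we construct a real Hessenberg quasiseparable matrix of order one whose size, norm and eigenvalue condition numbers are bounded independently of $u$, and which has the following property. In any run of $T$ LR steps without pivoting, either the first deflation or a relative perturbation of size $u$ in one row of one iterate moves the eigenvalues by at least a constant times $u^{2/3+\epsilon}/\sqrt T$. The shifts may be complex, restoring or not, and applied from either end. For tridiagonal matrices there is no such obstruction: shifts always exist that keep the condition numbers of the balanced iterates bounded in terms of the size and the initial condition numbers. We also give polynomials with well-conditioned real roots for which one of the first three factorizations of companion dqds is exponentially ill conditioned, whatever the shifts.
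\end{abstract}

\begin{keywords}
quasiseparable matrix, dqds algorithm, LR algorithm, shift strategy, lower bound, companion matrix
\end{keywords}

\begin{AMS}
65F15, 65G50, 15A18
\end{AMS}

\section{Introduction}
A fast eigenvalue algorithm for rank-structured matrices needs the structure to survive every iteration. For unsymmetric quasiseparable matrices this favors the LR iteration without pivoting. Zhlobich \cite{Z11} showed that in the Hessenberg case this iteration has a differential form, which generalizes the dqds algorithm of Fernando and Parlett \cite{FP94,P95}. He noted that the algorithm is not backward stable, reported good accuracy with a simple shift, and left more stable shift strategies and double shifts for future work. The present paper asks how much the best possible shifts can achieve.

Shifts play different roles in the two main families of algorithms.
\begin{itemize}
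\item[\textbf{QR:}] Unitary steps leave the condition numbers of the eigenvalues unchanged, whatever the shifts. Strategies with proven convergence and stability are known for matrices with well-conditioned eigenvectors \cite{BGS1,BGS2}.
\item[\textbf{LR:}] A step with a given shift may break down or produce an ill-conditioned iterate \cite[Ch.~8]{W65}. For positive definite tridiagonal matrices, shifts below the spectrum avoid this \cite{FP94}. In general, the convergence theory of Watkins and Elsner \cite{WE91} assumes that the transforming matrices stay well conditioned. The tridiagonal code of Ferreira and Parlett \cite{FeP12} rejects a step with large element growth and tries another shift.
\end{itemize}
We know of no earlier result that decides whether acceptable shifts always exist. Our main contribution is to show that they exist for tridiagonal matrices and may fail to exist for Hessenberg quasiseparable matrices of order one. The results are the following.
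\begin{itemize}
\item For all $d,N\ge1$ and all small $u$ there is a well-conditioned matrix of the latter class, of size depending only on $d$ and $N$, on which every run of $T$ steps with at most $d$ shifts per step admits an error of order $u^{(2N+2)/(3N+2)}/\sqrt T$ by the time of its first deflation (Corollary \ref{cor:main}). For moderate $T$ and large $N$, almost a third of the digits are lost.
\item Every unreduced tridiagonal matrix with simple eigenvalues can be deflated by single complex shifts through balanced iterates whose condition numbers are bounded in terms of the size and the initial condition numbers. The gaps between eigenvalues do not enter (Theorem \ref{thm:tri}).
\item One extra negative root in Wilkinson's second polynomial, Test~3 of \cite{Z11}, forces one of the first three factorizations of companion dqds to amplify relative errors by a factor exponential in the degree (Theorem \ref{thm:comp}).
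\end{itemize}
The lower bounds are worst-case statements about rounding: the run is exact except for one relative perturbation of size $u$. They allow the shifts to be chosen with full knowledge of the spectrum. They do not cover pivoting, extra precision or deliberate perturbation of the matrix. The tridiagonal theorem is an existence result and gives neither an explicit constant nor a practical rule.

The paper is organized as follows. Section \ref{sec:LR} describes the admissible runs and measures the sensitivity of their iterates. Section \ref{sec:matrix} constructs the matrix, and Section \ref{sec:main} proves the main lower bound. Sections \ref{sec:tri} and \ref{sec:comp} treat tridiagonal and companion matrices.

\section{LR iterates and their sensitivity}\label{sec:LR}
Let $A$ be an $n\times n$ upper Hessenberg matrix with simple eigenvalues $\lambda_i$ and spectral projectors $E_i$. The condition number of $\lambda_i$ is $\|E_i\|_2$. The matrix is \emph{quasiseparable of order one} if every block $A(1:k,k+1:n)$ has rank at most one. We write $X_{[k]}$ for the leading $k\times k$ block of $X$, and $X^\flat=JX^TJ$, where $J$ is the reversal matrix. The vector of ones is $\one$.

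\begin{definition}[Steps, runs and cuts]
Let $q$ be a monic polynomial of degree at most $d$. Its zeros are called shifts. A forward step and a backward step are, respectively,
\[
q(A)=LU,\quad A'=L^{-1}AL\qquad\mbox{and}\qquad q(A)=UL,\quad A'=LAL^{-1}.
\]
Here $L$ is nonsingular lower triangular and $U$ is upper triangular. The leading (respectively, trailing) principal minors of $q(A)$ of orders $1,\ldots,n-1$ must be nonzero. A run is a finite sequence of steps. A cut at position $k$ sets to zero the $(k+1,k)$ entry of an iterate or, after a single-shift step, that of the bidiagonal factor $L$.
\end{definition}

\begin{remark}
The diagonal of $L$ is arbitrary, so balancing is included. The dqds algorithm stores factors with $L_tU_t=A_{t-1}-\sigma_tI$ and $U_tL_t=A_t-\sigma_tI$, where $\sigma_t$ is the accumulated shift, so it performs forward steps. Running it from bottom to top \cite[\S4]{Z11} gives backward steps. Deflation and splitting are both cuts.
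\end{remark}

Suppose that no shift is an eigenvalue. Let $f$ be the product of the polynomials $q$ of the forward steps divided by the product of those of the backward steps. By induction, the current iterate is
\begin{equation}\label{eq:Af}
A_f=L^{-1}AL,\qquad\mbox{where } f(A)=LU.
\end{equation}
It is determined by $f$ up to diagonal similarity. Flipping \eqref{eq:Af} gives
\begin{equation}\label{eq:flip}
(A_f)^\flat=(A^\flat)_{1/f}.
\end{equation}

We say that a perturbation \emph{moves the spectrum by at least} $\delta$ if every pairing of the old eigenvalues with the new ones contains a pair at distance at least $\delta$.

\begin{lemma}\label{lem:rank1}
Let $\omega$ be the smallest distance between eigenvalues of $A$. For every $i$, adding $ab^T$ to $A$ moves the spectrum by at least $\min(\omega/n,\ |b^TE_ia|/3)$.
\end{lemma}
\begin{proof}
The old and new characteristic polynomials satisfy
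$\widetilde P(z)=P(z)(1-b^T(zI-A)^{-1}a)$, so $|\widetilde P(\lambda_i)|=|P'(\lambda_i)|\,|b^TE_ia|$. If some pairing has all distances at most $\delta<\omega/n$, then
$|\widetilde P(\lambda_i)|\le\delta\prod_{j\ne i}(|\lambda_i-\lambda_j|+\delta)\le3\delta|P'(\lambda_i)|$.
\end{proof}

An implementation stores $A-SI$ in some form, with $S=0$ if the shifts are restored and $S=\sigma_t$ in dqds. Multiplying row $k$ of $A-SI$ by $1+u$ is a relative perturbation of size $u$ in its entries or in its generators. In forward dqds it amounts to multiplying the generators $d_k,g_k$ of $U$ by $1+u$. After a backward step it is equivalent, by a diagonal similarity, to doing so with $d_k,h_k$. For this perturbation $b^TE_ia=u(\lambda_i-S)(E_i)_{kk}$. We therefore define
\[
\kappa(A)=\inf_{S\in\mathbb C}\ \max_{i,k}\ |\lambda_i-S|\,|(E_i)_{kk}|.
\]
This quantity is invariant under diagonal similarity and under $\flat$.

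The projectors of an iterate can be read off from minors. For a function $f$ on the spectrum put $\tau_k(f)=\det f(A)_{[k]}$, and let $\iota_i$ be the indicator function of $\lambda_i$.

\begin{lemma}\label{lem:tau}
Let $k<n$, let $E_i'$ be the projectors of $A_f$, and put $\rho_{k,i}=\tr(E'_i)_{[k]}$. With derivatives taken at $\alpha=\beta=0$,
\begin{align*}
\rho_{k,i}&=\partial_\beta\log\tau_k\big(f\cdot(1+\beta\iota_i)\big),\\
(A_f)_{k+1,k}(E'_i)_{k,k+1}&=\partial_\alpha\partial_\beta\log\tau_k\big(f\cdot(1+\alpha x)(1+\beta\iota_i)\big).
\end{align*}
\end{lemma}
\begin{proof}
For any function $v$ we have $(fv)(A)=L\,v(A_f)\,U$, and hence
\begin{equation}\label{eq:ratio}
\tau_k(fv)=\tau_k(f)\det v(A_f)_{[k]}.
\end{equation}
Take $v(A_f)=I+\alpha A_f+\beta(1+\alpha\lambda_i)E_i'$. In $\log\det v(A_f)_{[k]}$ the coefficient of $\beta$ is $\rho_{k,i}$, and that of $\alpha\beta$ is $\lambda_i\rho_{k,i}-\tr\big((E_i')_{[k]}(A_f)_{[k]}\big)$. The latter has the stated value because $E_i'A_f=\lambda_iE_i'$ and $A_f$ is Hessenberg.
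\end{proof}

\section{A matrix with clustered eigenvalues}\label{sec:matrix}
Our matrix has $m$ tight clusters of eigenvalues. To resolve a cluster, some shift has to come close to it, and such a shift makes $f$ much smaller on that cluster than on the others. We arrange that each cluster is, for some $k$, the only one that contributes to a certain sum in $\tau_k(f)$. The contributions of the other clusters cancel in the sum but not in its derivatives. By Lemma \ref{lem:tau}, making $f$ small on one cluster then makes the others ill conditioned. Weakly glued blocks are a familiar source of hard clusters in the symmetric problem \cite{DPV05}. Here they are combined with this cancellation.

Fix $d,N\ge1$ and put
\[
m=d+2,\qquad R=mN,\qquad h=m(R+1),\qquad n=2h.
\]
The parameter $\eta$ is real, nonzero and small. In this section and the next, the constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $d$ and $N$.

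Divide the indices $1,\ldots,h$ into $R+1$ consecutive \emph{rounds} of length $m$. Define $\lambda_k$ and $\mu_k$ as follows, where the integer $\xi>m$ will be fixed in Lemma \ref{lem:weights}.
\begin{itemize}
\item In round $l\le R$, let $j=\lceil l/N\rceil$. The $\lambda_k$ are the numbers $1+l\eta,\ldots,m+l\eta$, with $j+l\eta$ moved to the last place. All $\mu_k$ equal $j$.
\item In round $R+1$, put $\lambda_{mR+j}=j+(R+1)\eta$ and $\mu_{mR+j}=\xi$ for $j<m$. Put $\lambda_h=m-\eta/2$ and $\mu_h=m$.
\item Finally, put $\lambda_{h+1}=\mu_{h+1}=m+\eta/2$.
\end{itemize}
The numbers near $j$ form \emph{cluster} $j$, and each round contains one member of each cluster. Put $s_k=\mu_k-\lambda_k$. For $k\le h$, the number $s_k$ is a nonzero multiple of $\eta$ if $k$ ends a round, and $|s_k|\asymp1$ otherwise.

Let $H$ be the lower bidiagonal matrix of size $h+1$ with diagonal $\lambda_k$ and subdiagonal $s_k$. Let $F$ be the upper triangular matrix of ones, and put $B=FHF^{-1}$. Since $F^{-1}e_k=e_k-e_{k-1}$, the matrix $B$ is Hessenberg with entries
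\[
B_{jk}=\mu_k-\mu_{k-1}\ \ (j<k),\qquad B_{kk}=\mu_k-s_{k-1},\qquad B_{k+1,k}=s_k,
\]
where $s_0=0$. Write $M(\eta)=B_{[h]}$. Since $F^{-1}(e_1+\cdots+e_h)=e_h$, we have $M(\eta)\one=m\one$. The matrix $B$ and the matrix that we shall study are
\begin{equation}\label{eq:A}
B=\begin{bmatrix}M(\eta)&\frac\eta2\one\\[2pt] \frac\eta2e_h^T&m\end{bmatrix},\qquad
A(\eta)=\begin{bmatrix}M(\eta)&\frac\eta2\one\one^T\\[2pt] \frac\eta2e_1e_h^T&M(-\eta)^\flat\end{bmatrix}.
\end{equation}
With $D=\operatorname{diag}(I_h,-I_h)$ we have
\begin{equation}\label{eq:sym}
A(\eta)^\flat=DA(-\eta)D.
\end{equation}

\begin{lemma}\label{lem:matrix}
The matrix $A=A(\eta)$ is real, unreduced Hessenberg and quasiseparable of order one. Its eigenvalues are the numbers $\lambda_k(\pm\eta)$. They are simple and at least $|\eta|/2$ apart. Moreover $\|A\|_2=O(1)$, $\|E_i\|_2=O(1)$ for all $i$, and $f(A)_{[h]}=f(B)_{[h]}$ for every $f$.
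\end{lemma}
\begin{proof}
For $k\le h$ the rows of $A(1:k,k+1:n)$ are equal. The case $k>h$ follows from \eqref{eq:sym}.

Let $\Pi=\operatorname{diag}(I_h,\one^T)$. Since $\one^TM(-\eta)^\flat=m\one^T$, we have $\Pi A=B\Pi$. Hence $f(A)_{[h]}=f(B)_{[h]}$, and every $\lambda_k(\eta)$ is an eigenvalue of $A$. By \eqref{eq:sym} so is every $\lambda_k(-\eta)$. The two lists share only $m\pm\eta/2$. They therefore give all $2h$ eigenvalues, with $2R+2$ in each cluster.

Let $Q(x)=(x-1)\cdots(x-m)$. At $\eta=0$ the matrix $H$ is a direct sum of triangular blocks, each with distinct diagonal entries from $\{1,\ldots,m\}$. So $Q$ annihilates $H$, $B$, $M$ and $A$ at $\eta=0$, and $Q(A(\eta))=O(|\eta|)$. Now
$E_i=\prod_{j\ne i}(A-\lambda_jI)/(\lambda_i-\lambda_j)$. The denominator is $\asymp|\eta|^{2R+1}$. The numerator contains $2R+1$ disjoint groups with one factor from each cluster, and each group has product $Q(A)+O(|\eta|)$. Thus $E_i=O(1)$.
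\end{proof}

\subsection{Leading minors}
Opitz's formula \cite{dB05} expresses a function of a bidiagonal matrix through divided differences: $f(H)_{tk}=s_k\cdots s_{t-1}f[\lambda_k,\ldots,\lambda_t]$ for $t\ge k$. Define functionals $\varphi_k$ and weights $w_{k,i}$ by
\begin{equation}\label{eq:phi}
\varphi_k(f)=\one^Tf(H)e_k=\sum_{t=k}^{h+1}s_k\cdots s_{t-1}f[\lambda_k,\ldots,\lambda_t]=\sum_{i=k}^{h+1}w_{k,i}f(\lambda_i).
\end{equation}

\begin{lemma}\label{lem:rho}
Let $k\le h$ and $k\le i\le h+1$. For the iterate $A_f$,
\begin{equation}\label{eq:rho}
\rho_{k,i}=w_{k,i}f(\lambda_i)/\varphi_k(f).
\end{equation}
A cut at position $k$ is, up to isospectrality, a rank-one perturbation $ab^T$ of an iterate of the run for which $b^TE_i'a=-\rho_{k,i}(\lambda_i-z)$, with $z$ independent of $i$.
\end{lemma}
\begin{proof}
Since $F^{-1}$ is unit upper triangular, $\tau_k(f)=\det(Ff(H))_{[k]}$. Subtracting from each of the first $k-1$ rows the next row leaves a lower triangular matrix, so
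\[
\tau_k(f)=f(\lambda_1)\cdots f(\lambda_{k-1})\,\varphi_k(f).
\]
Lemma \ref{lem:tau} now gives \eqref{eq:rho}. It also gives the assertion for a cut in $A_f$ itself, with $z=\varphi_k(xf)/\varphi_k(f)$.

For a cut in the factor $L$, let $LU+\sigma I=A_f$ and $UL+\sigma I=A_{(x-\sigma)f}$ be the two iterates of the step, in either direction. Denote their partial traces by $\rho^-_{k,i}$ and $\rho^+_{k,i}$. With $P=\operatorname{diag}(I_k,0)$, the cut subtracts the rank-one matrix $U(LP-PL)$ from $UL$. If $E^+_i$ is the projector of $UL$, then \eqref{eq:rho} gives
\[
\tr\big(E_i^+U(LP-PL)\big)=(\lambda_i-\sigma)(\rho^+_{k,i}-\rho^-_{k,i})=\rho^+_{k,i}(\lambda_i-z)
\]
with the same $z$.
\end{proof}

\begin{lemma}\label{lem:weights}
The integer $\xi$ can be chosen so that the following holds. If $k$ lies in round $l$, $i\ge k$, and exactly $e$ of $\lambda_1,\ldots,\lambda_{k-1}$ lie in the cluster of $\lambda_i$, then $|w_{k,i}|\asymp|\eta|^{e-l+1}$. In particular, $|w_{k,i}|\asymp1$ for all $i\ge k$ when $k$ begins a round.
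\end{lemma}
\begin{proof}
From $(H-\lambda_kI)e_k=s_ke_{k+1}$ we get $w_{k+1,i}=w_{k,i}(\lambda_i-\lambda_k)/s_k$. It therefore suffices to show that $w_{1,i}$ has a finite nonzero limit as $\eta\to0$. By \eqref{eq:phi},
\[
w_{1,i}=\sum_{t=i}^{h+1}\frac{s_1\cdots s_{t-1}}{\prod_{j\le t,\ j\ne i}(\lambda_i-\lambda_j)}.
\]
Count $h+1$ as round $R+2$. If $t$ lies in round $l$, then the numerator has $l-1$ factors proportional to $\eta$ and the denominator has at most $l-1$. So each term has a finite limit, which is a polynomial in $\xi$.

Only the terms $t=h$ and $t=h+1$ can reach degree $m-1$ in $\xi$. For $i\le h$, the term $t=h$ has $R$ small factors both above and below, so its limit has degree exactly $m-1$. Adding the term $t=h+1$ multiplies it by $(\lambda_i-m)/(\lambda_i-\lambda_{h+1})$, which has a finite nonzero limit independent of $\xi$. For $i=h+1$, the only term has $R+1$ small factors both above and below. Thus each limit is a nonzero polynomial in $\xi$, and we choose $\xi$ outside the zeros of these polynomials.
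\end{proof}

\subsection{Cancellation between clusters}
Let $k_j=(j-1)Nm+1$ be the first index with $\mu_k=j$. All the weights of $\varphi_{k_j}$ are of order one, yet on slowly varying functions this functional sees only cluster $j$.

\begin{lemma}\label{lem:cancel}
Let $2(R+1)|\eta|\le r\le1/4$. If $f$ is analytic and $|f|\le W$ on the closed discs of radius $r$ about $1,\ldots,m$, then
\[
|\varphi_{k_j}(f)-f(j)|\lesssim(|\eta|/r)^NW\qquad(1\le j\le m).
\]
\end{lemma}
\begin{proof}
Put $k=k_j$ and $k'=k+Nm$. For $k\le t<k'$ we have $s_t=j-\lambda_t$. So the terms $t<k'$ in \eqref{eq:phi} form Newton's interpolation polynomial evaluated at $j$. Their sum is
\[
f(j)-s_k\cdots s_{k'-1}f[\lambda_k,\ldots,\lambda_{k'-1},j].
\]
This remainder and each term with $t\ge k'$ have the same form. For some $a\ge N$, each is a coefficient $O(|\eta|^a)$ times a divided difference with at most $a+1$ nodes in any one disc. Cauchy's formula on the $m$ circles bounds such a divided difference by $O(Wr^{-a})$.
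\end{proof}

\section{The lower bound}\label{sec:main}
We first show that a run cannot reach a harmless cut without passing through a sensitive iterate.

\begin{theorem}\label{thm:main}
There is $c=c(d,N)>0$ with the following property. Let $\eta>0$ and $K,T\ge1$ satisfy
\[
\eta\,T\,K^{2+2/N}\le c.
\]
Consider a run of at most $T$ forward or backward steps, each with at most $d$ complex shifts, that starts from $A_0=A(\eta)$. If $\kappa(A_t)\le K$ for all its iterates, then every cut, at any time and position, moves the spectrum by at least $c\eta$.
\end{theorem}
\begin{proof}
The iterates and factors depend continuously on the shifts, and $\kappa$ is upper semicontinuous. After replacing $K$ by $2K$ and passing to a limit, we may assume that no shift is an eigenvalue.

We shall fix a small $\gamma\in(0,1/4)$, and then $c$. Put $\delta=\gamma/K^2$ and $r=\delta/(4dT)$. Then $\eta/r\le(4dc/\gamma)K^{-2/N}$. For small $c$ we therefore have $r\ge2(R+1)\eta$ and $(\eta/r)^N\le\delta$. The implied constants below do not depend on $\gamma$ or $c$.

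Call an iterate $A_f$ \emph{regular} if all the shifts used to reach it are at distance at least $\delta$ from the points $1,\ldots,m$. There are at most $dT$ of them, so in that case
\begin{equation}\label{eq:flat}
\tfrac12\le|f(z)/f(j)|\le2\qquad\mbox{for }|z-j|\le r.
\end{equation}
Let $W$ and $V$ be the largest and the smallest of the numbers $|f(j)|$.

We shall use the following observation. Suppose that two different clusters each contain an eigenvalue whose projector has a leading or trailing partial trace of modulus at least $Z$. Then $\kappa\gtrsim Z$, because no point $S$ is within $1/4$ of both clusters.

\emph{Step 1: a regular iterate has $W\lesssim KV$.}
Suppose that $V=|f(a)|<|f(b)|=W$. Lemma \ref{lem:cancel} gives $|\varphi_{k_a}(f)|\lesssim V+\delta W$. By \eqref{eq:rho}, \eqref{eq:flat} and Lemma \ref{lem:weights}, some $\lambda_i$ in cluster $b$ has
\[
|\rho_{k_a,i}|\gtrsim W/(V+\delta W).
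\]
By \eqref{eq:flip} and \eqref{eq:sym}, the same argument applies to $A(-\eta)$ and $1/f$, with $a$ and $b$ interchanged. It gives an eigenvalue in cluster $a$ with a trailing partial trace of modulus $\gtrsim V^{-1}/(W^{-1}+\delta V^{-1})$, which is the same bound. Hence $W\lesssim K(V+\delta W)$. Since $K\delta\le\gamma$, the claim follows for small $\gamma$.

\emph{Step 2: every iterate is regular.}
Let $A_f$ be regular, and suppose that the next step has a shift within $\delta$ of some $a\in\{1,\ldots,m\}$. By \eqref{eq:flip} and \eqref{eq:sym} we may assume that it is a forward step, with polynomial $q$. Let $G=\prod(1+|\sigma|)$, the product being over the zeros of $q$. Then $|q|\lesssim G$ on the discs and $|q(a)|\lesssim\delta G$. Lemma \ref{lem:cancel} gives
\[
|\varphi_{k_a}(fq)|\lesssim\delta WG.
\]
Since $m=d+2$, at least two of the points $1,\ldots,m$ are at distance at least $1/2$ from all zeros of $q$. On both of their clusters $|fq|\gtrsim VG$. By \eqref{eq:rho} and Step~1, both clusters contain an eigenvalue of $A_{fq}$ with
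\[
|\rho_{k_a,i}|\gtrsim\frac{V}{\delta W}\gtrsim\frac1{\delta K}=\frac K\gamma.
\]
For small $\gamma$ this contradicts $\kappa(A_{fq})\le K$.

\emph{Step 3: cuts.}
By symmetry it is enough to consider a position $k\le h$. The numbers $\rho_{k,i}$ with $k\le i\le h+1$ sum to one. Let $i$ be the index of the largest in modulus, so that $|\rho_{k,i}|\gtrsim1$. We claim that there is another index $i'$ in this range with
\begin{equation}\label{eq:second}
|\rho_{k,i'}|\,|\lambda_i-\lambda_{i'}|\gtrsim\eta.
\end{equation}
If the cluster of $\lambda_i$ has another member with index in the range, take it. By Lemma \ref{lem:weights} and \eqref{eq:flat}, it has $|\rho_{k,i'}|\asymp|\rho_{k,i}|$.

Otherwise the cluster of $\lambda_i$ is not cluster $m$, which contains $\lambda_h$ and $\lambda_{h+1}$, and $R$ of its members precede index $k$. At most $R$ members of cluster $m$ do so. Hence $|w_{k,h}|\gtrsim|w_{k,i}|$, and Step~1 gives $|\rho_{k,h}|\gtrsim1/K\gtrsim\eta$. So $i'=h$ satisfies \eqref{eq:second}.

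For any $z$, one of $\lambda_i,\lambda_{i'}$ is at distance at least $|\lambda_i-\lambda_{i'}|/2$ from $z$. By \eqref{eq:second}, that eigenvalue has $|\rho_{k,\cdot}(\lambda_\cdot-z)|\gtrsim\eta$. Lemmas \ref{lem:rho} and \ref{lem:rank1} complete the proof.
\end{proof}

Balancing the two sources of error gives the bound announced in the introduction.

\begin{corollary}\label{cor:main}
Let $d,N\ge1$, let $u>0$ be sufficiently small, and put $\eta=u^{(2N+2)/(3N+2)}$. Consider any run of $T\ge1$ steps on $A(\eta)$, with at most $d$ shifts per step, followed by a cut. There is $c'=c'(d,N)>0$ such that at least one of the following holds.
\begin{enumerate}
\item[(a)] The cut moves the spectrum by at least $c'\eta/\sqrt T$.
\item[(b)] There is an iterate $A_t$ such that, for every $S$, multiplying a suitable row of $A_t-SI$ by $1+u$ moves the spectrum by at least $c'\eta/\sqrt T$.
\end{enumerate}
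\end{corollary}
\begin{proof}
Put $K=(c/(\eta T))^{N/(2N+2)}$. The choice of $\eta$ gives $uK\gtrsim\eta/\sqrt T$. If $K\ge1$ and all $\kappa(A_t)\le K$, then Theorem \ref{thm:main} gives (a). Every iterate has $\kappa\gtrsim1$, because each projector has trace one. So in the remaining cases some iterate has $\kappa(A_t)\gtrsim K$, and Lemma \ref{lem:rank1} gives (b).
\end{proof}

\begin{remark}
The eigenvalues lie in $[1/2,m+1]$, so absolute and relative errors are comparable. By Lemma \ref{lem:matrix}, a backward stable algorithm computes them with error $O(u)$. The exponent of $u$ in the corollary is $\frac23+\frac2{9N+6}$. For single shifts and $N=1$, the matrix has size $24$ and the exponent is $4/5$.
\end{remark}

\section{Tridiagonal matrices}\label{sec:tri}
Clusters alone do not cause this loss. The upper triangular part of $A(\eta)$ is essential, as the next theorem shows.

\begin{theorem}\label{thm:tri}
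For all $n$ and $K_0$ there is $K_1$ with the following property. Let $A$ be an unreduced complex tridiagonal matrix of size $n$, with simple eigenvalues and all $\|E_i\|_2\le K_0$. Then $A$ can be deflated completely by at most $n^3$ forward single-shift steps, with cuts only at entries that are exactly zero, in such a way that every unreduced iterate has all $\|E_i\|_2\le K_1$ after a diagonal similarity.
\end{theorem}

The proof uses the classical description of the qd algorithm by Hankel determinants \cite[Ch.~7]{H74}. A \emph{measure} $w$ consists of distinct complex nodes $\lambda_i$ with nonzero complex weights $w_i$. Put
\[
D_k(w)=\sum_{|I|=k}\ \prod_{i\in I}w_i\prod_{i<j\in I}(\lambda_i-\lambda_j)^2,\qquad
\chi(w)=\max_k\frac{D_k^+(w)}{|D_k(w)|}.
\]
Here $D_k^+$ is the sum of the moduli of the terms, and $k$ runs from $0$ to the number of nodes. A shift $\sigma$ replaces $w_i$ by $(\lambda_i-\sigma)w_i$, and a node with zero weight is dropped. Call a sequence of shifts \emph{admissible} if its last member, and no other, is a node, and each member is at most the diameter of the node set away from some node.

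\begin{lemma}\label{lem:tri}
For all $n$ and $\chi_0$ there is $\chi_1$ such that every nonempty measure with at most $n$ nodes and $\chi\le\chi_0$ has an admissible sequence of at most $n(n+1)/2$ shifts along which $\chi\le\chi_1$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. If the lemma fails for $n$, there is a sequence of measures $w$ with $n$ nodes and $\chi(w)\le\chi_0$ for which the best attainable bound tends to infinity. Limits and implied constants below refer to this sequence, and we pass to subsequences freely.

The problem is invariant under affine maps of the nodes. So we may assume that the node set has diameter one and that the nodes converge to distinct points $c_1,\ldots,c_r$, with $r\ge2$. For any weights $v$ on the nodes, let $v^j$ be the restriction to the nodes tending to $c_j$. Grouping the sets $I$ by the number $\alpha_j$ of their elements in each group gives, uniformly in $v$,
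\begin{equation}\label{eq:group}
\begin{aligned}
D_k(v)&=\sum_{|\alpha|=k}\Gamma_\alpha\prod_jD_{\alpha_j}(v^j)+o(D_k^+(v)),\\
D_k^+(v)&\asymp\max_{|\alpha|=k}\prod_jD^+_{\alpha_j}(v^j),
\end{aligned}
\end{equation}
where $\Gamma_\alpha=\prod_{j<l}(c_j-c_l)^{2\alpha_j\alpha_l}\ne0$.

\emph{Step 1: the ratios $\theta_{j,a}=D_a^+(w^j)/D^+_{a-1}(w^j)$ satisfy $\theta_{j,a+1}/\theta_{j,a}\to0$.}
Let $I$ and $I'$ be subsets of group $j$ with $a+1$ and $a-1$ elements. Let $z$ be a node of the group, and let $\epsilon\to0$ be its diameter. The divided difference of $(x-z)\prod_{l\in I'}(x-\lambda_l)$ on $I$ equals one. Hence some $i\in I$ satisfies
\[
n\epsilon\prod_{l\in I'}|\lambda_i-\lambda_l|\ \ge\prod_{l\in I\setminus i}|\lambda_i-\lambda_l|.
\]
In particular $i\notin I'$. In modulus, the product of the terms for $I$ and $I'$ is at most $(n\epsilon)^2$ times the product of the terms for $I\setminus i$ and $I'\cup i$. So $D^+_{a+1}D^+_{a-1}=o((D_a^+)^2)$.

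\emph{Step 2: each $\chi(w^j)$ is bounded.}
Fix $j$ and an index $a$ strictly between zero and the size of group $j$. For the two extreme indices $D_a(w^j)$ has a single term. There are only $n$ ratios in all, so by Step~1 we can choose $\theta$ between $\theta_{j,a+1}$ and $\theta_{j,a}$ such that every $\theta_{l,b}/\theta$ tends to $0$ or to $\infty$. Let $\alpha_l$ count the ratios of group $l$ that exceed $\theta$. Then $\alpha_j=a$. For $k=|\alpha|$, every other product $\prod_lD^+_{\alpha'_l}(w^l)$ with $|\alpha'|=k$ is negligible compared with the product for $\alpha$. Since $\chi(w)\le\chi_0$, \eqref{eq:group} shows that $\prod_l|D_{\alpha_l}(w^l)|/D^+_{\alpha_l}(w^l)$ is bounded below. Each factor is at most one, so the factor $l=j$ is bounded below.

\emph{Step 3: the shifts.}
By induction, $w^1$ has an admissible sequence $\sigma_1,\ldots,\sigma_T$ along which $\chi$ stays bounded, with $T\le n(n-1)/2$. These shifts tend to $c_1$. Put $p_t=(x-\sigma_1)\cdots(x-\sigma_t)$ for $0\le t\le T$. On every other group $p_t$ tends to a nonzero constant. So $\chi((p_tw)^j)$ is bounded for all $j$ and $t$.

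Let $k$ be at most the number of nodes of $p_tw$. By \eqref{eq:group} there is a homogeneous polynomial $\Phi_{k,t}$ of degree $k$ such that, for every fixed polynomial $p$,
\[
D_k(p\,p_tw)/D_k^+(p_tw)\to\Phi_{k,t}(p(c_1),\ldots,p(c_r)).
\]
It is not identically zero, because a maximizing $\alpha$ in \eqref{eq:group} gives a nonzero coefficient. Also $\Phi_{k,0}(1,\ldots,1)\ne0$, because $\chi(w)\le\chi_0$.

Take $p=(x-z_1)\cdots(x-z_r)$. Monic polynomials of degree $r$ take arbitrary values at $c_1,\ldots,c_r$, so each limit above is a nonzero polynomial in $z_1,\ldots,z_r$. For $t=0$ the same holds with $p$ replaced by a partial product $(x-z_1)\cdots(x-z_s)$, since the coefficient of $(z_1\cdots z_s)^k$ is $\pm\Phi_{k,0}(1,\ldots,1)$. Choose $z_1,\ldots,z_r$ within $1/2$ of $c_1$, different from every $c_j$, and such that none of these finitely many polynomials vanishes. Then $z_1,\ldots,z_r,\sigma_1,\ldots,\sigma_T$ is eventually admissible for $w$, has length at most $n(n+1)/2$, and keeps $\chi$ bounded. This is a contradiction.
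\end{proof}

{\em Proof of Theorem \ref{thm:tri}.}
Associate with $A$ the measure $w_i=(E_i)_{11}$ on its eigenvalues. A diagonal similarity makes $A$ complex symmetric, and then $E_i=x_ix_i^T$. The $k$th entry of $x_i$ is its first entry times a polynomial of degree exactly $k-1$ in $\lambda_i$. The Cauchy--Binet formula therefore gives
\[
\tau_k(f)=D_k(fw)/D_k(w).
\]
Take for $f$ the indicator function of a $k$-element set $I$. Then the term of $D_k(w)$ for $I$, divided by $D_k(w)$, equals $\det(\sum_{i\in I}E_i)_{[k]}$. This minor is invariant under diagonal similarity, so $\chi(w)\le(2nK_0)^n$.

Conversely, Lemma \ref{lem:tau} with $f=1$ gives $|\tr(E_i)_{[k]}|\le\chi(w)$. In the symmetric scaling it follows that $\|E_i\|_2=\sum_k|(E_i)_{kk}|\le2n\chi(w)$.

If $\chi((x-\sigma)w)$ is finite, then the step with shift $\sigma$ exists. By Lemma \ref{lem:tau} with $k=1$, the new iterate has measure proportional to $(x-\sigma)w$. It is unreduced unless $\sigma$ is an eigenvalue. In that case only its last subdiagonal entry vanishes, and its leading block has this measure. It remains to apply Lemma \ref{lem:tri} $n$ times.
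\endproof

\section{Companion matrices}\label{sec:comp}
For companion matrices there is a simpler obstruction, which comes from the fact that dqds does not restore its shifts. A large shift destroys the small roots, and a small shift cannot avoid a breakdown of the unshifted iteration.

Let $C$ be the companion matrix of $P(x)=\sum m_kx^k$, with $m_n=1$ and first row $-m_{n-1},\ldots,-m_0$. The relative condition number of a root $\lambda$ is $\sum_k|m_k||\lambda|^k/|\lambda P'(\lambda)|$.

\begin{theorem}\label{thm:comp}
There is an absolute constant $c>0$ such that for every sufficiently large $n$ there is $\beta\in(0,3/2)$ for which
\[
P(x)=(x+\beta)\prod_{i=1}^{n-1}(x-0.6^i)
\]
has the following properties.
\begin{enumerate}
\item[(i)] All its roots have relative condition number at most $1/c$.
\item[(ii)] Let $L_tU_t$, $t=1,2,3$, be the first three factorizations of forward dqds on $C$, computed with arbitrary complex shifts and without deflation, and let $u>0$. Multiplying certain rows of one $U_t$ by $1+u$ produces a relative error of at least $c\min(1,\ 0.6^{-n/2}u)$ in some root.
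\end{enumerate}
\end{theorem}
\begin{proof}
The condition number of $\lambda_i$ is at most $2\prod_{j\ne i}(|\lambda_i|+|\lambda_j|)/|\lambda_i-\lambda_j|$. Roots of opposite sign contribute the factor one. So for any $\beta>0$ it is at most $2\prod_{k\ge1}\big((1+0.6^k)/(1-0.6^k)\big)^2$, which proves (i).

The number $y_k=(C^k)_{11}$ is the complete symmetric polynomial of degree $k$ in the roots. Let $\bar y_k$ be the same polynomial in the positive roots, so that $y_k=\bar y_k-\beta y_{k-1}$. Then
\[
y_3=\bar y_3-\beta\bar y_2+\beta^2\bar y_1-\beta^3.
\]
This is positive at $\beta=0$ and equals $\bar y_3-\bar y_1\bar y_2<0$ at $\beta=\bar y_1<3/2$. Choose $\beta$ so that $y_3=0$. Then $y_4=\bar y_4\ge0.6^4$. Also $\sum|\lambda_i|<3$, and so $|y_k|\le3^k$.

Let $\zeta=0.6^{n-1}$, and let $s=|\sigma_t|$ be the largest modulus of the three accumulated shifts. Suppose first that $s\ge\sqrt\zeta$. Multiplying $U_t$ by $1+u$ moves each root $\lambda$ to $\lambda+u(\lambda-\sigma_t)$, which preserves the order of the real parts. A pairing with relative errors at most $1/5$ must respect this order. It therefore pairs $\zeta$ with its own image, at relative distance at least $u(\zeta^{-1/2}-1)$.

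Suppose now that $s<\sqrt\zeta$, and put $p=(x-\sigma_1)(x-\sigma_2)(x-\sigma_3)$. By \eqref{eq:ratio} with $k=1$,
\[
(U_3L_3)_{11}+\sigma_3=\frac{\tau_1(xp)}{\tau_1(p)}=\frac{y_4+O(s)}{y_3+O(s)}.
\]
Since $y_3=0$, the modulus of $(U_3L_3)_{11}$ is at least a constant times $\zeta^{-1/2}$. Multiplying the first row of $U_3$ by $1+u$ changes the sum of the roots by $u(U_3L_3)_{11}$. As $\sum|\lambda_i|<3$, some root has relative error at least $u|(U_3L_3)_{11}|/3$.
\end{proof}

\section*{Conclusion}
The extension of dqds from tridiagonal to Hessenberg quasiseparable matrices keeps the linear cost of a step, but it loses the guarantee that acceptable shifts exist. On the matrices \eqref{eq:A}, neither single shifts, nor multiple shifts of a fixed degree, nor balancing, nor a change of direction gives a worst-case error below $u^{2/3+\epsilon}/\sqrt T$, up to a constant. We do not know whether the exponent $2/3$ is optimal, or whether the shifts of Theorem \ref{thm:tri} can be found by a cheap rule.

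\begin{thebibliography}{10}

\bibitem{BGS1}
{\sc J.~Banks, J.~Garza-Vargas, and N.~Srivastava}, {\em Global convergence of Hessenberg shifted QR I: Exact arithmetic}, arXiv:2111.07976.

\bibitem{BGS2}
{\sc J.~Banks, J.~Garza-Vargas, and N.~Srivastava}, {\em Global convergence of Hessenberg shifted QR II: Numerical stability}, arXiv:2205.06810.

\bibitem{dB05}
{\sc C.~de~Boor}, {\em Divided differences}, Surveys in Approximation Theory, 1 (2005), pp.~46--69.

\bibitem{DPV05}
{\sc I.~Dhillon, B.~Parlett, and C.~V\"omel}, {\em Glued matrices and the MRRR algorithm}, SIAM Journal on Scientific Computing, 27 (2005), pp.~496--510.

\bibitem{FP94}
{\sc K.~Fernando and B.~Parlett}, {\em Accurate singular values and differential qd algorithms}, Numerische Mathematik, 67 (1994), pp.~191--229.

\bibitem{FeP12}
{\sc C.~Ferreira and B.~Parlett}, {\em Real dqds for the nonsymmetric tridiagonal eigenvalue problem}, arXiv:1201.5065.

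\bibitem{H74}
{\sc P.~Henrici}, {\em Applied and Computational Complex Analysis}, Vol.~1, Wiley, New York, 1974.

\bibitem{P95}
{\sc B.~Parlett}, {\em The new qd algorithms}, Acta Numerica, 4 (1995), pp.~459--491.

\bibitem{WE91}
{\sc D.~Watkins and L.~Elsner}, {\em Convergence of algorithms of decomposition type for the eigenvalue problem}, Linear Algebra and its Applications, 143 (1991), pp.~19--47.

\bibitem{W65}
{\sc J.~H. Wilkinson}, {\em The Algebraic Eigenvalue Problem}, Clarendon Press, Oxford, 1965.

\bibitem{Z11}
{\sc P.~Zhlobich}, {\em Differential qd algorithm with shifts for rank-structured matrices}, arXiv:1111.6558.

\end{thebibliography}
\end{document}
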